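# Sample Distribution and Affine Rigidity of Similarity-Invariant Continuous-Parameter Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far a noise field on $\mathbb R^m$ can be from independence when its law does not depend on the position, orientation or scale at which it is observed. No measurability of the sample paths is assumed. Every such field has a sample distribution, possibly random, but need not be conditionally independent given it. We show that the configurations of $k+1$ points at which conditional independence fails by at least $\epsilon\le 1/2$ lie on at most $\epsilon^{-B}$ hyperplanes, where $B$ depends only on $k$ and $m$. From this we derive a dichotomy: either the field is conditionally i.i.d., or every continuous injective map of a connected open set that preserves its law is affine. Both cases occur, even among fields invariant under the whole affine group. Finally, we apply the results to signal registration in dependent noise.

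**Index Terms**

Continuous parameter random fields, sample distribution, de Finetti's theorem, affine invariance, multiple ergodic averages.

## I. Introduction

Measurement noise is usually modeled by independent random variables. On a lattice, this is one stationary model among many. On a continuous domain an observation may also be rotated and rescaled, so the natural stationarity requirement is much stronger. It is not clear what alternatives to independence survive it.

We work in the setting of Kovalsky, Cohen and Francos [1]. Let $g:\mathbb R^m\to\mathbb R$ be bounded and measurable, with compact support $U$ of positive Lebesgue measure $\lambda\{U\}$. Let $h$ be any function and let $\{u_i\}$ be a sequence of distinct points. Put

$$[Tg](t)=\frac{\lambda\{x\in U: g(x)\le t\}}{\lambda\{U\}},\qquad [T_nh](t)=\frac1n\#\{i\le n: h(u_i)\le t\}. \tag{1}$$

Measurability difficulties prevent the application of $T$ to an i.i.d. field $\eta$ [2]. It is shown in [1] that, if $g$ is suitably regular, $\{u_i\}$ is uniformly distributed (u.d.) in $U$, and $\eta$ has a density $f_\eta$, then $T_n(g+\eta)\to Tg*f_\eta$ almost surely.

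### A. Registration and Invariant Noise

The transformation $T$ is useful in registration because it does not see affine changes of coordinates. The law of i.i.d. noise does not see them either. We keep a weaker form of this property and drop independence.

A *warp* is a continuous injective map $\phi:D\to\mathbb R^m$, where $D\subseteq\mathbb R^m$ is non-empty, open and connected. It *preserves* the real-valued field $\{\eta(x):x\in\mathbb R^m\}$ if $\eta\circ\phi$ and $\eta|_D$ have the same finite-dimensional distributions. We call $\eta$ *similarity invariant* if it is preserved by all the maps

$$x\mapsto a+rRx,\qquad a\in\mathbb R^m,\quad r>0,\quad R\in SO(m).$$

### B. Dependent Noise

A mixture of i.i.d. fields is preserved by every warp, and its sample distribution identifies the component of the mixture. This suggests the following question.

> *Is a similarity-invariant field conditionally i.i.d. given its sample distribution? If not, at which sets of points can it be dependent, and which further warps can preserve it?*

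By the theorems of de Finetti and Ryll-Nardzewski, invariance under all permutations, or under all increasing maps, forces a mixture of i.i.d. laws [3]. The extension in [4] concerns groups without algebraicity. It does not apply here, since a similarity is determined by its values at finitely many points. Tsankov [5] obtains conditional independence over the tail $\sigma$-field under much weaker assumptions, but for our fields the tail may contain all the information (Remark 1).

The closest results concern sequences that are invariant under shifts and integer dilations. Jenvey [6] proved that the ergodic ones are Bernoulli, and Frantzikinakis [7] described the general ones by Bernoulli systems and nilsystems. Affine-invariant laws on $\mathbb F_2^\omega$ and on integer lattices are studied in [8] and [9]. These works give representations of invariant laws on discrete domains. For a continuum of variables, Sun [10] showed in a hyperfinite setting that pairwise independence implies the independence of *almost all* finite tuples. This says nothing about the images of one tuple under a finite-dimensional family of warps, which may form a null set.

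In this paper we locate the exceptional tuples. In Section II we construct the sample distribution of a similarity-invariant field, extend the convolution law, and give affine-invariant fields that are not mixtures of i.i.d. fields. Section III proves an estimate for ergodic averages. Section IV contains the two main results, both for similarity-invariant fields. Dependence of a given size is confined to polynomially many hyperplanes (Theorem 1), and invariance under a single non-affine warp, however small its domain, forces the field to be conditionally i.i.d. (Theorem 2). Section V returns to registration.

## II. The sample distribution of an invariant field

From now on $\eta$ is similarity invariant, with marginal distribution function $F_\eta$. Let $I_t(x)$ be the indicator of the event $\{\eta(x)\le t\}$.

### A. On the limit of the transformations $T_n$

*Lemma 1:* There is a random distribution function $\Phi$ with the following properties, where $Z_t(x)=I_t(x)-\Phi(t)$.

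(i) For every $t$, the average of $I_t$ over a finite set $E$ tends to $\Phi(t)$ in $L_2$ as $\#E\to\infty$.

(ii) If a warp $\phi$ preserves $\eta$, then $(\eta\circ\phi,\Phi)$ and $(\eta|_D,\Phi)$ have the same law.

(iii) $\mathbb E[Z_t(x)\mid\Phi]=0$, and $\mathbb E[Z_s(x)Z_t(y)]=0$ for $x\ne y$.

*Proof:* The number $q=\mathbb E[I_t(x)I_t(y)]$ is the same for all $x\neq y$. Hence, for real weights with sum zero,
$$\mathbb E\Big(\sum w_xI_t(x)\Big)^2=(F_\eta(t)-q)\sum w_x^2 .$$
The averages over $E$ and $E'$ are therefore at squared distance at most $1/\#E+1/\#E'$, and the limit in (i) exists. It is a.s. monotone in $t$ and has mean $F_\eta(t)$. Replacing it by its right limit along the rationals gives a version that is a distribution function.

For (ii), apply (i) to sets $E\subseteq D$ and to their images. By (ii), $\mathbb E[I_t(x)\mid\Phi]$ does not depend on $x$, so by (i) it equals $\Phi(t)$.

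Finally, put $x_i=x-i(y-x)$ and $y_j=y+j(y-x)$. Then $\mathbb E[I_s(x_i)I_t(y_j)]$ is the same for all $i,j\ge0$. Averaging over $i$, over $j$, and over both shows that the four products in the expansion of $Z_s(x)Z_t(y)$ have equal expectations. ■

We call $\Phi$ the *sample distribution* of $\eta$. As in [1], let $\mathcal R_c(\mathbb R^m)$ consist of the compactly supported Riemann integrable functions whose sub-level sets, taken within the support, are Jordan measurable. Supports are assumed to have positive measure. By [1, Lemma 3], if $g\in\mathcal R_c(\mathbb R^m)$ and $\{u_i\}$ is u.d. in its support, then $T_ng\to Tg$ pointwise.

*Proposition 1:* For such $g$ and $\{u_i\}$, with the $u_i$ distinct, and for every $t$,
$$\lim_{n\to\infty}[T_n(g+\eta)](t)=\int [Tg](t-\tau)\,d\Phi(\tau)\qquad\text{a.s.}$$

*Proof:* We have
$$[T_n(g+\eta)](t)=\int[T_ng](t-\tau)\,d\Phi(\tau)+\frac1n\sum_{i\le n}Z_{t-g(u_i)}(u_i). \tag{2}$$
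Bounded convergence handles the integral. The summands are bounded and orthogonal, so their average tends to zero a.s. by Rajchman's law of large numbers [11, Theorem 5.1.2]. ■

### B. Dependent configurations

A *configuration* is a tuple $\mathbf x=(x_0,\dots,x_k)$ of distinct points, $k\ge1$. For $\mathbf t\in\mathbb R^{k+1}$ define
$$\delta_{\mathbf t}(\mathbf x)=\mathbb E\,\Big|\,\mathbb E\Big[\prod_jI_{t_j}(x_j)\,\Big|\,\Phi\Big]-\prod_j\Phi(t_j)\Big|,\qquad \delta(\mathbf x)=\sup_{\mathbf t}\delta_{\mathbf t}(\mathbf x).$$
Thus $\delta(\mathbf x)=0$ exactly when the $\eta(x_j)$ are conditionally independent given $\Phi$. Letting some $t_j$ tend to infinity shows that deleting points cannot increase $\delta$. Expanding the product therefore gives
$$\Big|\mathbb E\prod_jZ_t(x_j)\Big|\le2^{k+1}\delta(\mathbf x). \tag{3}$$

*Definition 1:* A *linear relation* is an equation $\sum_j\langle c_j,x_j\rangle=0$, where $c_0,\dots,c_k\in\mathbb R^m$ are not all zero and $\sum_jc_j=0$. Given a field $\mathbb F\subseteq\mathbb R$, a configuration is *affinely dependent over* $\mathbb F$ if the vectors $(1,x_j)\in\mathbb R^{1+m}$ are linearly dependent over $\mathbb F$.

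The next construction adapts the random rotation example in [7, Section 3.4].

*Lemma 2:* Let $\mathbb F\subset\mathbb R$ be a countable field and let $F$ be a continuous distribution function. There is a random field, preserved by every non-singular affine map, such that $\Phi=F$ and $\delta(\mathbf x)>0$ if and only if $\mathbf x$ is affinely dependent over $\mathbb F$.

*Proof:* Let $\chi$ be a Haar-distributed character of the discrete group $\mathbb R^{1+m}$. Define $\xi_x$ in the compact dual group $\widehat{\mathbb F}$ by $\xi_x(c)=\chi(c,cx)$. A non-singular affine map $\mathcal A$ induces a linear automorphism of $\mathbb R^{1+m}$ that takes $(1,x)$ to $(1,\mathcal Ax)$. The dual automorphism preserves Haar measure, so $\mathcal A$ preserves the law of $\xi$.

For $c_j\in\mathbb F$, the expectation $\mathbb E\prod_j\xi_{x_j}(c_j)$ is $1$ if $\sum_jc_j(1,x_j)=0$, and is $0$ otherwise. Hence each $\xi_x$ is Haar distributed, and the $\xi_{x_j}$ are independent exactly when $\mathbf x$ is not affinely dependent over $\mathbb F$.

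Haar measure on the metrizable group $\widehat{\mathbb F}$ has no atoms. There is thus an isomorphism $\iota$, modulo null sets, from it onto $(\mathbb R,dF)$. Put $\eta(x)=\iota(\xi_x)$. This field is pairwise independent, so $\Phi=F$. ■

*Remark 1:* In this example $\eta(x)$ is a function of $\eta(x+v)$ and $\eta(x+2v)$ for every $v$. Nevertheless, it may have Gaussian marginals, and the limit in Proposition 1 is then the same as for i.i.d. Gaussian noise.

## III. Averages over the dilates of a configuration

The methods of this section come from ergodic theory and additive combinatorics. We use the seminorms of Host and Kra [12], and the concatenation principle of Tao and Ziegler [13] in the form given by Kuca [14]. We also use the degree lowering argument of Peluse and Prendiville [15], [16], adapted to ergodic averages in [17], [18]. We need a bound that is uniform over all systems and all finite families of configurations, so we give complete proofs.

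Let $K\subset\mathbb R$ be a countable field. Let $V=K^m$ act ergodically on a probability space $(X,\mu)$ by measure-preserving maps, and write $S^vf$ for the translate of $f$ by $v$. All functions are complex and bounded by $1$ in modulus. An *eigenfunction* is a function $e$ with $|e|=1$ and $S^ve=\chi(v)e$ for a character $\chi$. It is constant if $\chi$ is trivial, and has integral zero otherwise.

Fix a translation-invariant mean $\mathsf M$ on $(K,+)$. The symbols $\mathbb E_n,\mathbb E_h$ denote finite averages. For bounded non-negative quantities, $a\preceq b$ means $a\le Cb^c$ with $C>0$ and $0<c\le1$ depending only on $m$ and $k$. By Jensen's inequality this relation survives averaging.

### A. Box averages

For $h,h'\in V^s$ and $\omega\in\{0,1\}^s$, let $h^\omega$ have $i$th entry $h_i$ if $\omega_i=0$, and $h_i'$ otherwise. For a family $G=\{G_h\}$ of functions put
$$\square_{h,h'}G=\prod_\omega\mathcal C^{|\omega|}G_{h^\omega},$$
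where $\mathcal C$ is complex conjugation. Write $\Sigma h=h_1+\dots+h_s$. When $G_h=S^{\Sigma h}f$, we denote this product by $\Delta_{h,h'}f$.

A family $b_h$ is *degenerate* if it is a product of factors, each bounded by $1$ and independent of some entry of $h$. Let $h,h'$ be independent, with a common finitely supported law $\kappa=\kappa_1\times\dots\times\kappa_s$. Applying the Cauchy–Schwarz inequality $s$ times gives, for degenerate $b$,
$$\Big|\mathbb E_h\int G_hb_h\,d\mu\Big|^{2^s}\le\mathbb E_{h,h'}\int\square_{h,h'}G\,d\mu. \tag{4}$$
By Jensen's inequality, (4) remains true when further parameters are averaged on both sides (inside the modulus on the left), including by $\mathsf M$.

For a tuple $\mathbf H=(H_1,\dots,H_s)$ of subgroups of $V$, define
$$[f]_{\mathbf H}=\inf_\kappa\,\mathbb E_{h,h'}\int\Delta_{h,h'}f\,d\mu, \tag{5}$$
where $\kappa_i$ is finitely supported in $H_i$. The order of the subgroups is immaterial.

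For each $i$, the expression under the infimum is an average of terms $\|\mathbb E_{h_i}S^{h_i}f'\|_2^2$. It is therefore non-negative, and cannot increase when $\kappa_i$ is convolved with another probability measure. Consequently, finitely many such infima can be approached simultaneously. In particular,
$$[f]_{\mathbf H,\mathbf J}=\inf_\kappa\mathbb E_{h,h'}[\Delta_{h,h'}f]_{\mathbf J},\qquad \kappa\text{ on }\mathbf H. \tag{6}$$
We write $[f]_s$ when all $s$ subgroups equal $V$. The mean ergodic theorem and Wiener's lemma give the standard facts (see [18, Proposition 3.3])
$$[f]_1=\Big|\int f\,d\mu\Big|^2,\qquad [f]_2\le\max_{e}\Big|\int ef\,d\mu\Big|, \tag{7}$$
where $e$ ranges over the eigenfunctions.

*Lemma 3:* Let $1\le s\le k$ and $0<\theta\le1$. For $n\le N$, let $\mathbf H_n=(H_{n,1},\dots,H_{n,s})$ be a tuple of one-dimensional $K$-subspaces of $V$. Suppose that, for each $j$, every proper subspace contains $H_{n,j}$ for at most $\theta N$ values of $n$. Then, for some $d=d(m,s)$,
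$$\mathbb E_n[f]_{\mathbf H_n}\preceq[f]_d+\theta .$$

*Proof:* We first prove the ergodic form of [14, Lemma 2.2]. For any finite family of subgroups $H_i$ and $q$-tuples of subgroups $\mathbf J_i$, with $q\ge0$,
$$\big(\mathbb E_i[f]_{H_i,\mathbf J_i}\big)^{2\cdot4^q}\le\mathbb E_{i,l}[f]_{H_i+H_l,\mathbf J_i,\mathbf J_l}. \tag{8}$$
Repeating all indices equally often changes neither side, so their number $M$ may be taken arbitrarily large.

Choose finitely supported laws on all the groups. Draw independent $a_i,a_i'$ from $H_i$ and tuples $h^{(i)},h'^{(i)}$ from $\mathbf J_i$, and put $u=\sum_i(a_i+\Sigma h^{(i)})$. Translate the $i$th integrand in (5) by $u-a_i-\Sigma h^{(i)}$. It becomes $S^uf\cdot G_i$, where
$$G_i=b_i\,\overline{S^{u-a_i+a_i'}f}$$
and each factor of $b_i$ is independent of some entry of $h^{(i)}$. The Cauchy–Schwarz inequality gives
$$\big(\mathbb E_i[f]_{H_i,\mathbf J_i}\big)^2\le\frac1M+\frac1{M^2}\sum_{i\ne l}\Big|\mathbb E\int\overline{G_i}G_l\,d\mu\Big|.$$

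For $i\neq l$, the product $\overline{G_i}G_l$ is a degenerate family in $(h^{(i)},h^{(l)})$ multiplied by
$$S^{w+\Sigma h^{(i)}+\Sigma h^{(l)}}\big(S^{a_i'+a_l}f\cdot\overline{S^{a_i+a_l'}f}\big),$$
where $w$ involves only the other indices. By (4), the $4^q$th power of the corresponding term is at most the average in (5) for $(H_i+H_l,\mathbf J_i,\mathbf J_l)$. The law used on $H_i+H_l$ is that of $a_i+a_l$.

Choose the laws on the $\mathbf J_i$ to be nearly optimal for all pairs. Then let the laws on the $H_i$ run through Følner sequences. By the mean ergodic theorem, averaging over $a_i+a_l$ tends to the projection on the $(H_i+H_l)$-invariant functions, which is optimal. Jensen's inequality and $M\to\infty$ give (8).

We now use induction on $s$. Let $\mathbf H_n'$ be $\mathbf H_n$ without its first entry, and let $p$ be the least power of $2$ with $p\ge m$. Iterating (8) gives
$$\mathbb E_n[f]_{\mathbf H_n}\preceq\mathbb E_{n_1,\dots,n_p}[f]_{H_{n_1,1}+\dots+H_{n_p,1},\,\mathbf H'_{n_1},\dots,\mathbf H'_{n_p}}\le m\theta+\mathbb E_{n_1,\dots,n_p}[f]_{V,\mathbf H'_{n_1},\dots,\mathbf H'_{n_p}}.$$
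Indeed, at each of the first $m$ steps a proper partial sum fails to grow with probability at most $\theta$. This settles $s=1$.

For $s>1$, apply the induction hypothesis to $\Delta_{h,h'}f$ and use (6). For any tuple $\mathbf J$ this gives
$$\mathbb E_n[f]_{\mathbf J,\mathbf H_n'}\preceq[f]_{\mathbf J,V,\dots,V}+\theta,$$
with $d(m,s-1)$ copies of $V$. Applying this to $n_1,\dots,n_p$ in turn completes the proof. ■

### B. Factorization of the averages

For configurations $\mathbf x^1,\dots,\mathbf x^N\in V^{k+1}$ put
$$\Lambda_n(f_0,\dots,f_k)=\mathsf M_r\int\prod_{j=0}^kS^{rx_j^n}f_j\,d\mu .$$

*Lemma 4:* Fix $i$. Suppose that, for each $j\ne i$, every proper subspace of $V$ contains $x_j^n-x_i^n$ for at most $\theta N$ values of $n$. Then, with $d=d(m,k)$,
$$\mathbb E_n|\Lambda_n(f_0,\dots,f_k)|\preceq[f_i]_d+\theta .$$

*Proof:* We may take $i=0$ and $x_0^n=0$. Fix $n$, and let $h_j=r_jx_j^n$ with $r_j\in K$, $1\le j\le k$. Replace $r$ by $r-\sum_jr_j$ and translate the integrand by $\Sigma h$. Neither operation changes $\Lambda_n$.

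The factor $f_0$ becomes $S^{\Sigma h}f_0$. For $j\ge1$, the factor $f_j$ is translated by $rx_j^n+\sum_lr_l(x_l^n-x_j^n)$, which does not involve $r_j$. Averaging over $h$ and using (4) gives
$$|\Lambda_n|^{2^k}\le[f_0]_{Kx_1^n,\dots,Kx_k^n}.$$
Now apply Lemma 3. ■

*Definition 2:* A family of $N$ configurations is *$\theta$-spread* if each linear relation is satisfied by at most $\theta N$ of its members.

Such a family satisfies the assumption of Lemma 4 for every $i$.

*Proposition 2:* For a $\theta$-spread family in $V^{k+1}$,
$$\mathbb E_n\Big|\Lambda_n(f_0,\dots,f_k)-\prod_j\int f_j\,d\mu\Big|\preceq\theta. \tag{9}$$

*Proof:* Let $\epsilon_\ell$ be the supremum of the left side over the tuples in which all but at most $\ell$ functions are eigenfunctions. It suffices to show that $\epsilon_1\le\theta$, and that $\epsilon_\ell\preceq\epsilon_{\ell-1}+\theta$ for $2\le\ell\le k+1$.

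Suppose first, after relabeling, that $f_1,\dots,f_k$ are eigenfunctions with characters $\chi_j$. If all are constant, the left side of (9) is zero. Otherwise $\prod_j\int f_j\,d\mu=0$, and $\Lambda_n=0$ unless the character
$$r\mapsto\prod_{j\ge1}\chi_j\big(r(x_j^n-x_0^n)\big)$$
is trivial. The tuples for which it is trivial form a proper $K$-subspace of $V^{k+1}$ containing the diagonal. They therefore satisfy a common linear relation, and $\epsilon_1\le\theta$.

Now let $\ell\ge2$ and $\epsilon=\epsilon_{\ell-1}$, and let $f_0,f_1$ be among the unrestricted functions. The constant part of $f_0$ contributes at most $\epsilon$. At the cost of a factor $2$, we may thus assume $\int f_0\,d\mu=0$. Choose $|w_n|=1$ with $w_n\Lambda_n=|\Lambda_n|$, and put
$$G_{n,r}=w_n\prod_{j\ne1}S^{r(x_j^n-x_1^n)}f_j .$$
By the duality of $L_1$ and $L_\infty$, there is a function $\mathcal D$ with $|\mathcal D|\le1$ such that, for all $f$,
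$$\int f\mathcal D\,d\mu=\mathbb E_n\mathsf M_r\int fG_{n,r}\,d\mu=\mathbb E_nw_n\Lambda_n(f_0,f,f_2,\dots,f_k). \tag{10}$$
Taking $f=f_1$, then $f=\overline{\mathcal D}$, and using Lemma 4, we find
$$(\mathbb E_n|\Lambda_n|)^2\le\|\mathcal D\|_2^2\preceq[\mathcal D]_d+\theta .$$
When $f$ is an eigenfunction, (10) has modulus at most $\epsilon$. By (7), $[\mathcal D]_1\le\epsilon$ and $[\mathcal D]_2\le\epsilon$. It remains to prove
$$[\mathcal D]_{s+2}\preceq[\mathcal D]_{s+1}+\epsilon,\qquad 1\le s\le d-2. \tag{11}$$

Write $[\mathcal D]_{s+2}=2\beta$, and take any finitely supported product law $\kappa$ on $V^s$. Use (6) and (7), and fix a suitable value of $h'$. This gives eigenfunctions $e_h$ and a degenerate family $b_h$ such that the numbers
$$\gamma_h=\int e_hb_h\,S^{\Sigma h}\mathcal D\,d\mu$$
are non-negative and have average at least $2\beta$. Let $\Gamma=\{h:\gamma_h\ge\beta\}$, so that $\mathbb E_h1_\Gamma(h)\gamma_h\ge\beta$.

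Expand $\mathcal D$ by (10), and apply (4) to the family $1_\Gamma(h)e_hS^{\Sigma h}G_{n,r}$. The weights $w_n$ cancel. With a new variable $h'$, we obtain
$$\beta^{2^s}\le\mathbb E_{h,h'}1_\Gamma(h)\,\mathbb E_n\big|\Lambda_n(\Delta_{h,h'}f_0,\ \square_{h,h'}e,\ \Delta_{h,h'}f_2,\dots,\Delta_{h,h'}f_k)\big|.$$
At most $\ell-1$ of these arguments are not eigenfunctions. If the eigenfunction $\square_{h,h'}e$ is not constant, its integral is zero and the inner average is at most $\epsilon$. Hence, for some fixed $h'$,
$$\kappa\{h\in\Gamma:\ \square_{h,h'}e\text{ is constant}\}\ge\beta^{2^s}-\epsilon .$$

On this set, $e_h$ is a unimodular scalar multiple of $\prod_{\omega\ne0}\mathcal C^{|\omega|+1}e_{h^\omega}$, which is a degenerate family. Multiplying that family by $b_h$ gives a degenerate $b_h'$ with
$$\beta^2(\beta^{2^s}-\epsilon)\le\mathbb E_h\Big|\int b_h'\,S^{\Sigma h}\mathcal D\,d\mu\Big|^2\le\Big(\mathbb E_{h,h'}\Big|\int\Delta_{h,h'}\mathcal D\,d\mu\Big|^2\Big)^{2^{-s}}.$$
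The last step is (4) on $X\times X$, applied to $\mathcal D\otimes\overline{\mathcal D}$. By (6) and (7), the infimum of the right side over $\kappa$ is $[\mathcal D]_{s+1}^{2^{-s}}$. This proves (11). ■

## IV. Dependence and symmetries of invariant fields

We return to the field $\eta$ and answer the question of Section I.

*Theorem 1:* For all $m,k\ge1$ there is a constant $B=B(m,k)$ with the following property. For every similarity-invariant field on $\mathbb R^m$ and every $0<\epsilon\le1/2$, there is a list of at most $\epsilon^{-B}$ linear relations such that each configuration $\mathbf x=(x_0,\dots,x_k)$ with $\delta(\mathbf x)\ge\epsilon$ satisfies one of them.

*Proof:* We first show that, for every $\mathbf t$ and every $\theta$-spread family of real configurations,
$$\mathbb E_n\delta_{\mathbf t}(\mathbf x^n)\preceq\theta. \tag{12}$$
Let $K$ be generated by the coordinates of these configurations, and let $V=K^m$. The law of $\eta|_V$ is a shift-invariant measure on $X=\mathbb R^V$. Let $\int\mu\,d\pi(\mu)$ be its ergodic decomposition. By Lemma 1(i) and the mean ergodic theorem, $\Phi(t)$ is the conditional expectation of $I_t(0)$ given the invariant sets. Thus, on almost every component, $\Phi$ is deterministic and $\Phi(t)=\int I_t(0)\,d\mu$.

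Choose signs $W_n(\Phi)$ such that
$$\delta_{\mathbf t}(\mathbf x^n)=\mathbb E\Big[W_n(\Phi)\Big(\prod_jI_{t_j}(x_j^n)-\prod_j\Phi(t_j)\Big)\Big].$$
By Lemma 1(ii), we may replace $\mathbf x^n$ on the right by $r\mathbf x^n$ for any $r>0$. Let $\{E_M\}$ be a Følner sequence in $K$, translated so as to consist of positive numbers. With $f_j=I_{t_j}(0)$,
$$\mathbb E_n\delta_{\mathbf t}(\mathbf x^n)\le\int\mathbb E_n\Big|\mathbb E_{r\in E_M}\int\prod_jS^{rx_j^n}f_j\,d\mu-\prod_j\int f_j\,d\mu\Big|\,d\pi(\mu).$$
For each $\mu$, take a subsequence of $M$ along which the integrand tends to its upper limit. An ultrafilter limit of the averages along this subsequence is an invariant mean. Proposition 2 therefore bounds the upper limit, uniformly in $\mu$, and Fatou's lemma gives (12).

Next, represent $\mathbf x$ by $y=(x_1-x_0,\dots,x_k-x_0)\in\mathbb R^q$, where $q=mk$. Linear relations correspond to hyperplanes through the origin. For fixed $\mathbf t$, select $y^1,y^2,\dots$ from the set $\{\delta_{\mathbf t}\ge\epsilon/2\}$, each outside the span of every set of at most $q-1$ predecessors.

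Any $q$ of the selected vectors are independent, so the first $N\ge q$ of them form a $(q/N)$-spread family. By (12), $\epsilon\preceq1/N$. The selection must therefore stop at some $N\le\epsilon^{-B'}$, where $B'=B'(m,k)$. At that stage the set $\{\delta_{\mathbf t}\ge\epsilon/2\}$ is covered by at most $(N+1)^{q-1}$ proper subspaces.

Finally, changing $t_j$ to $t_j'$ changes $\delta_{\mathbf t}$ by at most $2|F_\eta(t_j)-F_\eta(t_j')|$. Divide $[0,1]$ into $\lceil 8(k+1)/\epsilon\rceil$ equal intervals, and choose one threshold from each non-empty preimage under $F_\eta$. If $\delta(\mathbf x)\ge\epsilon$, then $\delta_{\mathbf t}(\mathbf x)\ge\epsilon/2$ for some $\mathbf t$ made of chosen thresholds. The number of such $\mathbf t$ is polynomial in $1/\epsilon$, and the theorem follows. ■

*Corollary 1:* For every similarity-invariant $\eta$ there is a countable field $\mathbb F\subset\mathbb R$ such that every configuration with $\delta(\mathbf x)>0$ satisfies a linear relation with $c_j\in\mathbb F^m$. If $\eta$ is preserved by all non-singular affine maps, every such configuration is affinely dependent over $\mathbb F$.

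*Proof:* Let $\mathbb F$ be generated by the coefficients in the lists for all $k$ and for $\epsilon=1/2,1/3,\dots$. This gives the first assertion.

In the affine case, $\delta(L\mathbf x)>0$ for every invertible matrix $L$. The matrices $L$ for which $L\mathbf x$ satisfies a given relation form a linear subspace. Countably many proper subspaces cannot cover the invertible matrices, so one relation holds for all $L$. This means that $\sum_jc_{j,i}x_j=0$ for every coordinate $i$. We also have $\sum_jc_{j,i}=0$. Choose $i$ for which the $c_{j,i}$ are not all zero. ■

By Lemma 2, the second assertion cannot be improved: all the configurations that it allows may be dependent at once.

To study warps, we need a dependent configuration of a simple shape. Let $v_0=(1,0,\dots,0)$.

*Lemma 5:* If $\eta$ is not conditionally i.i.d. given $\Phi$, there are a threshold $t$ and integers $n_0<\dots<n_k$, with $k\ge1$, such that
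$$\rho=\mathbb E\prod_{j=0}^kZ_t(n_jv_0)\ne0. \tag{13}$$

*Proof:* Suppose that all these expectations vanish. Fix a configuration $\mathbf x$, thresholds $t_j$, and a function $W(\Phi)$ bounded by $1$. We show that $\alpha=\mathbb E[W\prod_jZ_{t_j}(x_j)]$ is zero. Conditional independence then follows by expanding $\prod_j(Z_{t_j}(x_j)+\Phi(t_j))$ and using Lemma 1(iii).

Take $N\ge m$ rotations $R_n$ such that, for each $j\ge1$, any $m$ of the vectors $R_n(x_j-x_0)$ are independent. Independent Haar rotations have this property almost surely. The value of $\alpha$ is unchanged when $\mathbf x$ is replaced by $rR_n\mathbf x$ with $r>0$.

Repeat the proof of (12), with $f_j=Z_{t_j}(0)$ and with Lemma 4 in place of Proposition 2. On each component, bound $[f_0]_d$ by using in (5) the uniform law on $\{v_0,2v_0,\dots,Lv_0\}^d$. Integrating over the components gives
$$|\alpha|\preceq\frac mN+\mathbb E_{h,h'}\,\mathbb E\prod_{\omega\in\{0,1\}^d}Z_{t_0}(\Sigma h^\omega).$$
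The points $\Sigma h^\omega$ are distinct except with probability at most $4^d/L$. When they are distinct, the inner expectation is zero by assumption. Let $N,L\to\infty$. ■

*Theorem 2:* For a similarity-invariant field $\eta$ on $\mathbb R^m$, the following are equivalent.

(a) Given $\Phi$, the variables $\eta(x)$ are i.i.d. with distribution function $\Phi$.

(b) The sequence $\{\eta(nv_0)\}_{n\in\mathbb Z}$ is exchangeable.

(c) $\eta$ is preserved by some warp that is not the restriction of an affine map.

*Proof:* Clearly (a) implies (b) and (c). Under (b), de Finetti's theorem makes the sequence conditionally i.i.d. given its limiting empirical distribution, which is $\Phi$. Then (13) is impossible, and Lemma 5 gives (a).

It remains to show that, if (a) fails, every warp $\phi:D\to\mathbb R^m$ preserving $\eta$ is affine. Take $t$, $n_j$ and $\rho$ from Lemma 5. Let $\psi$ be any warp preserving $\eta$, and let $v\ne0$ (with $v>0$ if $m=1$). By Lemma 1(ii),
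$$\mathbb E\prod_jZ_t\big(\psi(a+n_jv)\big)=\rho \tag{14}$$
whenever all the points $a+n_jv$ lie in the domain of $\psi$. We proceed in three steps.

*Step 1: On some ball, $\psi$ is a polynomial map of degree less than $k$.* By (14), (3) and Theorem 1, each configuration $\big(R\psi(a+n_jv)\big)_j$, with $R\in SO(m)$, satisfies one of finitely many linear relations. Each relation defines a relatively closed set of admissible triples $(a,v,R)$, and one of these sets has an interior point. Thus
$$\sum_j\langle R^{\mathsf T}c_j,\psi(a+n_jv)\rangle=0 \tag{15}$$
on a product of non-empty open sets.

Choose $i$ with $c_i\ne0$. For arbitrary vectors $w_j$, apply to (15), in the sense of distributions, the operator
$$\prod_{j\ne i}\big(\langle w_j,\nabla_v\rangle-n_j\langle w_j,\nabla_a\rangle\big).$$
Its $j$th factor annihilates the $j$th term, and acts on the $i$th term as $(n_i-n_j)\partial_{w_j}$. Hence all derivatives of order $k$ of $\langle R^{\mathsf T}c_i,\psi\rangle$ vanish on a ball that does not depend on $R$. As $R$ ranges over an open set, the vectors $R^{\mathsf T}c_i$ span $\mathbb R^m$. This proves Step 1.

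*Step 2: On some ball, $\phi$ is affine.* By Step 1, $\phi$ is a polynomial of some degree $p$ on a ball $O$. Suppose that $p\ge2$. Let $\phi_p$ be its homogeneous part of degree $p$, and choose $w$ with $\phi_p(w)\ne0$. There is a similarity $\sigma$ that maps $\phi(O)$ into $O$ and whose linear part takes $\phi_p(w)$ to a non-zero multiple of $w$.

The $n$th iterate of $\sigma\circ\phi$ is a warp on $O$ that preserves $\eta$. It is a polynomial whose homogeneous part of degree $p^n$ does not vanish at $w$. For $p^n\ge k$ this contradicts Step 1. Hence $\phi$ agrees on $O$ with an affine map $\mathcal A$. Denote its linear part by $L$.

*Step 3: $\phi=\mathcal A$ on $D$.* Let $D_0$ be the interior of $\{x\in D:\phi(x)=\mathcal A(x)\}$, and suppose that $D_0\neq D$. By connectedness, $D_0$ has a boundary point in $D$. Take $z\in D_0$ closer to that point than to the complement of $D$. The largest open ball about $z$ inside $D_0$ has on its boundary a point $a_0\in D\setminus D_0$.

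Translate the integers $n_j$ so that $n_k=0$, and let $v$ be a small positive multiple of $a_0-z$. (If $m=1$ and $a_0<z$, arrange $n_0=0$, take $v>0$, and exchange the roles of the indices $0$ and $k$.) For all $a$ in a small ball $O'\subseteq D$ about $a_0$, the points $a+n_jv$ with $j<k$ lie in $D_0$. Translating (14) by $-\mathcal A(a)$ gives
$$\mathbb E\big[Y\,Z_t(\phi(a)-\mathcal A(a))\big]=\rho\quad\text{for all }a\in O',\qquad\text{where }\ Y=\prod_{j<k}Z_t(n_jLv).$$

The continuous map $\phi-\mathcal A$ vanishes on part of $O'$. It does not vanish on all of $O'$, because $a_0\notin D_0$. It therefore takes infinitely many values there. So $Y$ has the same non-zero inner product with infinitely many of the bounded orthogonal variables $Z_t(y)$. This contradicts Bessel's inequality. ■

*Remark 2:* Theorem 2 implies that a field on real projective $m$-space that is invariant under all projective maps is a mixture of i.i.d. fields. The same holds for a field on the $m$-sphere that is invariant under all Möbius maps. Indeed, any finite set can be moved into a fixed chart $\mathbb R^m$, and in that chart both groups supply the similarities and a non-affine warp. For $m=1$, this special case can also be obtained from the ergodic theorem for independent polynomials [18, Theorem 1.2], applied to $r\prod_{i\ne j}(r+x_i)$, $0\le j\le k$.

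*Remark 3:* Continuity of the warp cannot simply be omitted. For $\mathbb F=\mathbb Q$, the law of the field in Lemma 2 is preserved by every additive bijection of $\mathbb R^m$.

## V. An Application to Signal Registration

Let $s\in\mathcal R_c(\mathbb R^m)$ be a known signal. Let $Q$ be an increasing homeomorphism of $\mathbb R$ with $Q(0)=0$, and let $\mathcal A$ be a non-singular affine map. The model of [1] is
$$o=g+\eta,\qquad g=Q\circ s\circ\mathcal A,$$
with $\eta$ i.i.d. We now assume only that $\eta$ is similarity invariant.

*Corollary 2:* Let $\{u_i\}$ be a u.d. sequence of distinct points in the support of $g$. For every $t$,
$$\lim_{n\to\infty}[T_no](t)=\int[Ts]\big(Q^{-1}(t-\tau)\big)\,d\Phi(\tau)\qquad\text{a.s.} \tag{16}$$
Suppose, in addition, that no finite subfamily of $\{u_i\}$ satisfies a linear relation over the field $\mathbb F$ of Corollary 1. Then, for all $n$ and $\epsilon>0$,
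$$P\Big(\Big|[T_no](t)-\int[T_ng](t-\tau)\,d\Phi(\tau)\Big|\ge\epsilon\Big)\le2e^{-2n\epsilon^2}.$$

*Proof:* We have $g\in\mathcal R_c(\mathbb R^m)$, and $Tg=[Ts]\circ Q^{-1}$ by [1, Lemma 1]. Hence (16) follows from Proposition 1. Under the additional assumption, the summands in (2) are conditionally independent and centered given $\Phi$, and each ranges over an interval of length $1$. Hoeffding's inequality [19] gives the bound. ■

The right side of (16) does not involve $\mathcal A$, so the separation of amplitude from geometry in [1] does not require independent noise. Dependent noise, moreover, carries geometric information of its own.

*Corollary 3:* Let $\eta$ be similarity invariant and not conditionally i.i.d. given $\Phi$. If $\phi$ and $\psi$ are warps on $D$ such that $\eta\circ\phi$ and $\eta\circ\psi$ have the same law, then $\psi=\mathcal A'\circ\phi$ for an affine map $\mathcal A'$.

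*Proof:* By invariance of domain, $\psi\circ\phi^{-1}$ is a warp on $\phi(D)$. It preserves $\eta$, so it is affine by Theorem 2. ■

Thus the law of warped similarity-invariant noise either says nothing about the warp, or determines it up to an affine map. This is a statement about laws; we have not constructed an estimator of the warp from a single realization.
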